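# Denominator-free certificates for nonnegativity under changes and perturbations of the variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a polynomial $f$ with rational or real coefficients is nonnegative on $\mathbb R^n$ if and only if $f\circ\varphi$ is a sum of squares of *polynomials* for some birational polynomial map $\varphi$. Thus, an invertible substitution can replace the denominators in Hilbert's 17th problem. The certificate is a single identity over the field of coefficients and needs no assumption on $f$. It has as many squares as Artin's representation, and the degree of $\varphi$ is at most quadratic in the degree of that representation. With additional variables, $\varphi$ can instead be made surjective.

We then determine exactly when it suffices to *perturb* the variables. The birational maps $\varphi$ can be taken to converge to the identity on a complex polydisc if and only if $f$ has no bad point there. In particular, every strictly positive polynomial, and every nonnegative polynomial in two variables, becomes an exact sum of squares after a polynomial diffeomorphism of $\mathbb R^n$ arbitrarily close to the identity. These sums of squares converge to $f$, as Lasserre's approximations do, and each of them also proves that $f$ is nonnegative.

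**Keywords:** Nonnegative polynomials, sums of squares, Hilbert's 17th problem, birational maps, bad points, local-global principle

**AMS subject classifications:** 11E25, 14P99, 14E05, 14Q30, 90C23

## 1 Introduction

The simplest proof that a polynomial $f$ is nonnegative on $\mathbb R^n$ is an expression of $f$ as a sum of squares (SOS) of polynomials. Such an expression need not exist. The usual remedies are to allow denominators, to work modulo an ideal, or to add a small positive polynomial to $f$.

We study another remedy, which is to change the variables. The Motzkin polynomial $M=X^4Y^2+X^2Y^4-3X^2Y^2+1$ is not SOS. However, $(X,Y)\mapsto(X,Y+X^2Y)$ is a diffeomorphism of the plane, and

$$
\begin{aligned}
M(X,Y+X^2Y)={}&\big(1-2X^2Y^2(1+X^2)\big)^2+\big(XY(1-X^2)\big)^2\\
&+\big(X^2Y(1-X^2)\big)^2+\big(XY^2(1-X^4)\big)^2 .
\end{aligned}
$$

> We show that every nonnegative polynomial becomes a sum of squares of polynomials after a birational polynomial substitution, and we characterize when this substitution can be taken arbitrarily close to the identity.

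**Prior works.** By Artin [Art27], every nonnegative polynomial is a sum of squares of rational functions. Over $\mathbb R$, $2^n$ squares suffice [Pfi67], and elementary recursive degree bounds are given in [LPR20]. Certificates modulo the gradient ideal [NDS06, MSV23] require that the infimum is attained, together with conditions on that ideal.

Our starting point is the work of Bender, Kozhasov, Tsigaridas, and Zhu [BKTZ25], who removed these requirements for integer polynomials. They apply a stereographic substitution, add a perturbation governed by a bound on the critical values, and certify the result modulo its gradient ideal, with single exponential bit complexity. Their method suggests asking how much a substitution can achieve on its own.

For a form of degree $2d$ the question is easy, since $f(h\boldsymbol X)=h^{2d}f(\boldsymbol X)$. Power substitutions $X_i\mapsto X_i^k$ turn the Motzkin form and its relatives into sums of squares [Rez89], but they fail for the Horn form [BKT22, Ex. 3.4]. In fact, outside Hilbert's cases, no single substitution with dense real image works for all nonnegative polynomials of a given degree. Otherwise their cone would be a spectrahedral shadow, contrary to [Sch18]. So the substitution has to depend on $f$.

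Concerning perturbations, sums of squares are dense, for the $\ell_1$-norm of the coefficients, among the polynomials nonnegative on the cube [BCR76, LN07]. Lasserre [Las06] proved that $f+\varepsilon\sum_{k\le t}\sum_iX_i^{2k}/k!$ is SOS for large $t$ whenever $f\geq0$. Effective variants appear in [KMS26]. As emphasized in [BKTZ25], one such identity does not imply $f\ge0$. The explicit SOS perturbation proposed there does not converge to $f$.

A *bad point* of $f$ is a complex point at which every representation of $f$ as a sum of squares of rational functions has a pole [Del80, Sch01, Ben21]. On affine varieties with compact real locus, Scheiderer's local-global principle [Sch06] says that bad points are the only obstruction to being SOS. On $\mathbb R^n$ the principle fails, as $M$ has no bad point.

**Our contributions.** Let $\mathbb K$ be $\mathbb Q$ or $\mathbb R$. All maps and all squares below have coefficients in $\mathbb K$. For every $f\in\mathbb K[X_1,\dots,X_n]$ we prove (Thm. 3.3 and Thm. 6.3)

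$$
\begin{aligned}
f\ge0&\iff f\circ\varphi\text{ is SOS for a birational polynomial map }\varphi\\
&\iff f\circ\varphi\text{ is SOS for a surjective polynomial map }\varphi:\mathbb R^m\to\mathbb R^n .
\end{aligned}
$$

The first equivalence is effective. If $f$ has degree $2d$ and $h^2f$ is a sum of $s$ squares with $\deg h=e$, then one $e\times e$ determinant gives a map $\varphi$ of degree at most $e(e+2d)+2$ for which $f\circ\varphi$ is a sum of $s$ squares. We cannot ask for a polynomial inverse, because then $f$ itself would be SOS.

*Perturbations of the variables.* Our main result (Thm. 5.4) is that, for $0<R\le\infty$, the following are equivalent:

- $f$ has no bad point in the open complex polydisc of radius $R$;
- there are birational polynomial maps $\varphi_k$, converging to the identity on that polydisc, such that every $f\circ\varphi_k$ is SOS.

When $f$ has no bad point at all, we can take the $\varphi_k$ to be diffeomorphisms of $\mathbb R^n$ (Thm. 4.5). Hence, the local-global principle does hold on $\mathbb R^n$, up to an arbitrarily small change of coordinates. This applies to all strictly positive polynomials, with no condition at infinity, and to all nonnegative polynomials in two variables (Cor. 4.6). For $n\le4$, we also characterize the polynomials that some birational diffeomorphism makes SOS (Prop. 4.7).

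The main algebraic step is a version of Cassels' theorem [Cas64] that eliminates one variable from the denominators while controlling all their complex zeros (Prop. 4.2). For real polynomials in two variables, it was known that powers of $1+X_1^2$ serve as denominators [KSV22, Thm. 5.2]. To handle bad points, we adapt Andersén–Lempert theory to birational maps over $\mathbb K$.

Our results concern the existence and form of exact certificates. We do not improve the complexity bounds of [BKTZ25], and we bound degrees only in Sec. 3.

**Organization.** Sec. 2 collects the results that we use. In Sec. 3 we construct the birational certificate. Sec. 4 treats perturbations for polynomials without bad points, and Sec. 5 treats the general case. Sec. 6 is devoted to surjective substitutions.

**Notations.** We write $\boldsymbol X=(X_1,\dots,X_n)$. For a ring $A$, $\Sigma(A)$ is the set of sums of squares in $A$. We write $\Sigma$ when the ring is clear, and $a\preceq b$ when $b-a\in\Sigma$. Positive elements of $\mathbb K$ lie in $\Sigma(\mathbb K)$. For vectors over a ring, $\boldsymbol u\cdot\boldsymbol w=\sum u_iw_i$ and $|\boldsymbol u|^2=\boldsymbol u\cdot\boldsymbol u$. Lagrange's identity is

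$$
|\boldsymbol u|^2|\boldsymbol w|^2=(\boldsymbol u\cdot\boldsymbol w)^2+\sum\nolimits_{i<j}(u_iw_j-u_jw_i)^2 .
$$

A prime $\mathfrak p\subset A$ is *real* if $\kappa(\mathfrak p)=\operatorname{Frac}(A/\mathfrak p)$ is formally real. For $I\subseteq A[T]$, the subscripts in $I_{\le k}$ and $I_{<k}$ restrict the degree in $T$. The inequalities $f\ge0$ and $f>0$ refer to all real points.

We set $\mathbb D_R=\{\boldsymbol z\in\mathbb C^n:\|\boldsymbol z\|_\infty<R\}$ and $\|\sum c_\alpha\boldsymbol X^\alpha\|_R=\sum|c_\alpha|R^{|\alpha|}$. This norm is submultiplicative. By Cauchy's estimates, locally uniform convergence on $\mathbb D_R$ is the same as convergence in $\|\cdot\|_r$ for all $r<R$.

## 2 Preliminaries

In this section we fix the classes of maps that we use, and recall some facts on sums of squares, flows, and bad points.

### 2.1 Substitutions

**Definition 2.1.** A *substitution* is a polynomial map $\varphi:\mathbb C^m\to\mathbb C^n$ with coefficients in $\mathbb K$. It is *birational* if $m=n$ and it has a rational inverse. It is a *birational diffeomorphism* if, in addition, the inverse can be written with denominators that have no real zero.

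All three classes are closed under composition, and $f\in\Sigma$ implies $f\circ\varphi\in\Sigma$. If $\varphi$ is birational, then $\varphi(\mathbb R^n)$ contains the complement of a hypersurface. In this case, $f\circ\varphi\in\Sigma$ implies $f\ge0$.

### 2.2 Sums of squares and approximation

**Theorem 2.2** ([Art27, Pfi67]). *If $f\in\mathbb K[\boldsymbol X]$ is nonnegative, then $h^2f=|\boldsymbol p|^2$ for some $0\ne h\in\mathbb K[\boldsymbol X]$ and $\boldsymbol p\in\mathbb K[\boldsymbol X]^s$. If $\mathbb K=\mathbb R$, one can take $s=2^n$.*

**Theorem 2.3** (Krivine–Stengle; see [BCR98, Ch. 4]).

(a) *If $f\in\mathbb K[\boldsymbol X]$ is nonnegative and $m\in\mathbb K[\boldsymbol X]$ vanishes at its real zeros, then $m^{2k}\preceq\mu f$ for some $k$ and some $\mu\in\Sigma$.*

(b) *An ideal of $\mathbb K[\boldsymbol X]$ that lies in no real prime contains an element of $1+\Sigma$.*

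**Theorem 2.4** ([BCR76]; see also [LN07]). *A polynomial that is nonnegative on $[-R,R]^n$ is a limit, in $\|\cdot\|_R$, of elements of $\Sigma(\mathbb Q[\boldsymbol X])$.*

The references treat $R=1$ and real squares. Our formulation follows by scaling the variables and approximating the coefficients of the squared polynomials. We also need the product formula for flows.

**Theorem 2.5** ([For17, Sec. 4.8]). *Let $\xi$ belong to the real Lie algebra generated by complete holomorphic vector fields $\xi_1,\dots,\xi_k$ on $\mathbb C^n$. Suppose that the flow of $\xi$ exists up to time $t>0$ on a compact set. Then its time-$t$ map is a uniform limit, on that set, of compositions of real-time flow maps of the $\xi_j$.*

### 2.3 Bad points

**Definition 2.6** (Bad points). The *bad locus* $\mathtt B(f)\subseteq\mathbb C^n$ of $f\in\mathbb K[\boldsymbol X]$ is the common zero set of all $h\in\mathbb K[\boldsymbol X]$ with $h^2f\in\Sigma$. A *multiplier* of $f$ is a $\mu\in\Sigma$ with $\mu f\in\Sigma$.

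Every multiplier $\mu$ vanishes on $\mathtt B(f)$, because $\mu^2f\in\Sigma$. We have $\mathtt B(f)\ne\mathbb C^n$ if and only if $f\ge0$. For every substitution $\varphi$,

$$
\mathtt B(f\circ\varphi)\subseteq\varphi^{-1}(\mathtt B(f)).\tag{1}
$$

**Theorem 2.7** ([Sch01, Thm. 4.8]; see also [Ben21, Thm. 0.5]). *A nonnegative $f\in\mathbb K[\boldsymbol X]$ is SOS in the localization at every prime of height at most two. Hence, $\mathtt B(f)$ has codimension at least three.*

The next lemma produces a second multiplier from a given one.

**Lemma 2.8.** *Let $A\subseteq C$ be $\mathbb Q$-algebras, $f\in C$, $\boldsymbol m\in C^k$, $a_{ij}\in A$, and $\mu,c\in\Sigma(A)$. Suppose that, in $C$,*

$$
|\boldsymbol m|^2\preceq\mu f\qquad\text{and}\qquad\sum a_{ij}m_im_j\preceq cf .
$$

*Then $\mu$ and $c+N\mu$ are multipliers of $f$, where $N=\sum_{i,j}(1+a_{ij}^2)\in\Sigma(A)$.*

*Proof.* For $a\in A$ we have $(1+a^2)|\boldsymbol m|^2+am_im_j\succeq\frac12(am_i+m_j)^2$. Therefore $(c+N\mu)f\succeq\sum a_{ij}m_im_j+N|\boldsymbol m|^2\succeq0$. ∎

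The following facts are essentially contained in [Sch01]. We include a short proof.

**Proposition 2.9.** *Let $f\in\mathbb K[\boldsymbol X]$ be nonnegative, and let $\mathfrak z\subseteq\mathbb K[\boldsymbol X]$ be the ideal of its real zeros.*

(a) *The ideal $\mathfrak z$ vanishes on $\mathtt B(f)$. In particular, $f$ vanishes on $\mathtt B(f)$, and $\mathtt B(f)=\emptyset$ if $f>0$.*

(b) *If $f$ has finitely many real zeros, all with positive definite Hessian, then $\mathtt B(f)=\emptyset$.*

*Proof.* The polynomials $m$ with $m^2\preceq\mu f$ for some $\mu\in\Sigma$ form an ideal, since $(a+b)^2\preceq2a^2+2b^2$. By Thm. 2.3(a), this ideal contains some power $\mathfrak z^k$. So a vector $\boldsymbol m$ of generators of $\mathfrak z^k$ satisfies $|\boldsymbol m|^2\preceq\mu f$ for some $\mu\in\Sigma$.

(a) Apply Lem. 2.8 with $A=C=\mathbb K[\boldsymbol X]$, $c=m_i^2$, $a_{ii}=f$, and all other coefficients zero. Both $\mu$ and $m_i^2+N\mu$ vanish on $\mathtt B(f)$, so $m_i$ does too.

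(b) The ring $\mathbb K[\boldsymbol X]/\mathfrak z^{2k}$ is a product of truncated power series rings over real finite extensions $F$ of $\mathbb K$. Each ordering of such an $F$ corresponds to a real zero of $f$. Thus, the Hessian diagonalizes over $F$ with totally positive entries, and these are sums of squares in $F$. By the formal Morse lemma, $f\in\Sigma+\mathfrak z^{2k}$. Lem. 2.8 with $c=1$ now gives two multipliers without common zeros. ∎

## 3 Radial transformation and sums of squares

We prove the unconditional certificate in two steps. First, we remove the homogenizing variable from Artin's denominator. Then, we absorb the remaining denominator by rescaling each line through the origin.

### 3.1 Cassels' theorem with an explicit denominator

The following lemma refines the Cassels–Pfister theorem. Its proof is a coordinate version of the lattice approach to that theorem (cf. [Ger73]), applied to a Kneser neighbor of the standard lattice.

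Let $A$ be a domain, $f\in A[T]$, and let $h\in A[T]$ be monic of degree $e$. Suppose that $h^2f=|\boldsymbol p|^2$ with $\boldsymbol p\in A[T]^s$. We write $\operatorname{quo}$ and $\operatorname{rem}$ for the quotient and remainder upon division by $h$, applied entrywise to vectors. Define the $A$-linear map

$$
S:A[T]_{<e}\to A[T]_{<e},\qquad S(a)=\operatorname{rem}\big(\operatorname{quo}(a\boldsymbol p)\cdot\boldsymbol p\big),\tag{2}
$$

and let $\Delta=\det S\in A$. For $e=0$ we have $\Delta=1$.

**Lemma 3.1.**

(a) *If $\mathfrak p\subset A$ is a real prime and $h,p_1,\dots,p_s$ generate the unit ideal of $\kappa(\mathfrak p)[T]$, then $\Delta\notin\mathfrak p$.*

(b) *There are $\boldsymbol u\in A[T]^s$ and an $s\times s$ matrix $E$ with entries in $A[T]_{<e}$ such that*

$$
\Delta^2f=|\boldsymbol u|^2\qquad\text{and}\qquad h^2\boldsymbol u=\Delta h\,\boldsymbol p+E\boldsymbol p .
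$$

*Proof.* Call a vector *admissible* if it has the form $h\boldsymbol z+a\boldsymbol p$, where $a\in A[T]$, $\boldsymbol z\in A[T]^s$, and $h$ divides $\boldsymbol z\cdot\boldsymbol p$. The vector $\boldsymbol p$ is admissible. The inner product of two admissible vectors is divisible by $h^2$, because

$$
(h\boldsymbol z+a\boldsymbol p)\cdot(h\boldsymbol z'+a'\boldsymbol p)=h^2\,\boldsymbol z\cdot\boldsymbol z'+ha\,\boldsymbol z'\cdot\boldsymbol p+ha'\,\boldsymbol z\cdot\boldsymbol p+aa'h^2f .
$$

(a) As $h$ is monic, $S$ commutes with base change, so we may assume $A=\kappa(\mathfrak p)$. Suppose that $S(a)=0$. Then $\boldsymbol w=\operatorname{rem}(a\boldsymbol p)=a\boldsymbol p-h\operatorname{quo}(a\boldsymbol p)$ is admissible. So $|\boldsymbol w|^2$ is divisible by $h^2$ and has degree less than $2e$, and hence it is zero. Since the field is formally real, $\boldsymbol w=\boldsymbol 0$. Thus $h$ divides every $ap_i$, so it divides $a$, and $a=0$. This shows that $S$ is injective.

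(b) If $\Delta=0$, take $\boldsymbol u=\boldsymbol0$ and $E=0$. Otherwise, let $a_i=\operatorname{adj}(S)(\operatorname{rem}p_i)$, so that $S(a_i)=\Delta\operatorname{rem}p_i$. With $\boldsymbol e_i$ the $i$-th unit vector, put

$$
\boldsymbol w_i=\Delta h\,\boldsymbol e_i+\operatorname{rem}(a_i\boldsymbol p)=h\big(\Delta\boldsymbol e_i-\operatorname{quo}(a_i\boldsymbol p)\big)+a_i\boldsymbol p .
$$

This vector is admissible by the choice of $a_i$. The product $\boldsymbol w_i\cdot\boldsymbol w_j$ is divisible by $h^2$, has degree at most $2e$, and has $\Delta^2\delta_{ij}$ as its coefficient of $T^{2e}$. So it equals $\Delta^2h^2\delta_{ij}$.

The square matrix $Q$ with rows $\boldsymbol w_i$ therefore satisfies $Q^\top Q=QQ^\top=\Delta^2h^2\,\mathrm{Id}$. As $\boldsymbol p$ is admissible, $\boldsymbol u=Q\boldsymbol p/h^2$ has entries in $A[T]$. Finally, $|\boldsymbol u|^2=\Delta^2h^2|\boldsymbol p|^2/h^4=\Delta^2f$, and we take $E=Q-\Delta h\,\mathrm{Id}$. ∎

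### 3.2 Radial transformation removes denominators

**Theorem 3.2.** *Let $f\in\mathbb K[\boldsymbol X]$ have degree $2d$. Suppose that $h^2f=p_1^2+\dots+p_s^2$, where $\deg h=e$, $h(\boldsymbol0)=1$, and $\gcd(h,p_1,\dots,p_s)=1$. Then there is a nonzero form $\Delta\in\mathbb K[\boldsymbol X]$ of degree $e(e+2d)$ such that*

$$
f\big(Z\,\Delta(\boldsymbol X)\,\boldsymbol X\big)\ \text{ is a sum of $s$ squares in }\mathbb K[\boldsymbol X,Z].
$$

*Proof.* Leading forms of real squares do not cancel, so $\deg p_i\le e+d$. Homogenize $f,h,\boldsymbol p$ with a variable $T$ to forms $\tilde f,\tilde h,\tilde{\boldsymbol p}$ of degrees $2d$, $e$, and $e+d$. Since $h(\boldsymbol0)=1$, the form $\tilde h$ is monic of degree $e$ in $T$. We apply Lem. 3.1 with $A=\mathbb K[\boldsymbol X]$.

As $T$ does not divide $\tilde h$, the forms $\tilde h,\tilde p_1,\dots,\tilde p_s$ have no common factor. By Gauss's lemma they generate the unit ideal of $\mathbb K(\boldsymbol X)[T]$. Part (a), for the zero prime, gives $\Delta\ne0$.

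Division by $\tilde h$ preserves homogeneity, so $S(T^j)$ is a form of degree $e+2d+j$. Its coefficient of $T^i$ is a form of degree $e+2d+j-i$. Hence $\Delta$ is a form of degree $e(e+2d)$.

Part (b) gives $\Delta^2\tilde f=|\boldsymbol u|^2$. The coefficient of $T^{e+d}$ in $\tilde{\boldsymbol p}$ is $\boldsymbol p(\boldsymbol0)$. So the second identity in (b) shows that

$$
\boldsymbol u=\sum\nolimits_{j=0}^d\boldsymbol u_jT^{d-j},\qquad\boldsymbol u_j\in A^s,\qquad\boldsymbol u_0=\Delta\,\boldsymbol p(\boldsymbol0).
$$

Now use $f(\lambda\boldsymbol X)=\lambda^{2d}\tilde f(\boldsymbol X,1/\lambda)$ with $\lambda=Z\Delta$. We obtain

$$
f(Z\Delta\boldsymbol X)=\Big|\,\boldsymbol p(\boldsymbol0)+\sum\nolimits_{j=1}^dZ^j\Delta^{j-1}\boldsymbol u_j\Big|^2 .\qquad∎
$$

**Theorem 3.3.** *A polynomial $f\in\mathbb K[\boldsymbol X]$ is nonnegative if and only if $f\circ\varphi\in\Sigma$ for a birational substitution $\varphi$.*

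*More precisely, suppose that $f$ has degree $2d$ and that $h^2f$ is a sum of $s$ squares, with $h\ne0$ of degree $e$. Then $f\circ\varphi$ is a sum of $s$ squares for a map*

$$
\varphi(\boldsymbol X)=\boldsymbol c+X_1\,q(X_2,\dots,X_n)\,(1,X_2,\dots,X_n),\tag{3}
$$

*where $\boldsymbol c\in\{0,\dots,e\}^n$ and $q$ is a nonzero polynomial of degree at most $e(e+2d)$.*

*Proof.* Every map of the form (3) with $q\neq0$ is birational. Indeed, with $\boldsymbol Y=\varphi-\boldsymbol c$ we recover $X_i=Y_i/Y_1$ for $i\ge2$, and then $X_1=Y_1/q$. In view of Sec. 2.1 and Thm. 2.2, it suffices to prove the second statement.

We cancel the common factor of $h$ and the squared polynomials, which can only lower $e$. The grid contains a point $\boldsymbol c$ with $h(\boldsymbol c)\ne0$. We translate it to the origin and scale so that $h(\boldsymbol0)=1$. In the identity of Thm. 3.2, we replace $\boldsymbol X$ by $(1,X_2,\dots,X_n)$ and $Z$ by $X_1$. This gives the claim with $q=\Delta(1,X_2,\dots,X_n)$, which is nonzero because $\Delta$ is a nonzero form. ∎

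**Remark 3.4** (Computation and verification). Passing from Artin's identity to the certificate requires a gcd, a translation, Euclidean divisions, and the determinant and adjugate of (2). To verify the certificate, we check that $q\ne0$ and expand one polynomial identity.

**Remark 3.5** (Number of squares). Composing with $\varphi^{-1}$ turns the certificate back into a sum of squares of rational functions. Hence, the least number of polynomial squares over all birational substitutions equals the least number of squares representing $f$ in $\mathbb K(\boldsymbol X)$. Over $\mathbb R$ it is at most $2^n$. In contrast, sums of squares in $\mathbb R[\boldsymbol X]$ have unbounded length for $n\ge2$ [CDLR82].

## 4 Perturbations of the variables

The map (3) is not a diffeomorphism in general, and it is far from the identity. In this section we remove both defects for polynomials without bad points.

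We write $\boldsymbol X'=(X_1,\dots,X_{n-1})$, $T=X_n$, and $A=\mathbb K[\boldsymbol X']$. A nonzero polynomial is *$T$-general* if its degree in $T$ equals its total degree. Its leading coefficient in $T$ is then a constant. A generic rational linear change of coordinates makes any finite set of nonzero polynomials $T$-general.

### 4.1 Multipliers with one variable fewer

Throughout this subsection, $f,h_1,\dots,h_k$ are $T$-general, $\deg f=2d$, and $h_j^2f=|\boldsymbol p_j|^2$. Let $I\subseteq A[T]$ be the ideal generated by the entries of all the vectors $\boldsymbol p_j$.

**Lemma 4.1.** *Let $\mathfrak p\subset A$ be a prime such that the $h_j$ generate the unit ideal of $\kappa(\mathfrak p)[T]$. Then there is an identity $H^2f=|\boldsymbol p|^2$ in $A[T]$ such that $H$ is monic, $H$ is coprime to $f$ in $\kappa(\mathfrak p)[T]$, and the entries of $\boldsymbol p$ generate $\langle h_1,\dots,h_k\rangle I$.*

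*Proof.* The image of $f$ in $\kappa(\mathfrak p)[T]$ has finitely many roots in an algebraic closure, and at each root some $h_j$ is nonzero. So, for generic positive rationals $c_j$, the polynomial $H=\sum c_jh_j^2$ vanishes at none of these roots. Its leading coefficient is a positive constant, and we rescale the $c_j$ to make it $1$. Then $H^2f=\sum_{j,l}c_jc_l|h_l\boldsymbol p_j|^2$. It remains to write each $c_jc_l$ as a sum of nonzero squares in $\mathbb K$. ∎

**Proposition 4.2.** *If the $h_j$ have no common complex zero, then there are $\mu,N\in\Sigma(A)$ such that $\mu$ and $1+N\mu$ are multipliers of $f$.*

*Proof.* The $h_j^2$ generate the unit ideal, so $f\in I^2$. Let $L=I_{\le d}$ and $J=I_{<d}$. These are finitely generated $A$-modules. Let $\boldsymbol m$ be a vector of generators of $L$. We verify the two hypotheses of Lem. 2.8, with $C=A[T]$ and $c=1$.

*Step 1: $f=\sum a_{ij}m_im_j$ with $a_{ij}\in A$.*

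The $A$-module $A[T]/I$ is finitely generated, since $f\in I$ has constant leading coefficient. Modulo any maximal ideal of $A$, the image of $I$ is generated by one polynomial, whose square divides the image of $f$. That polynomial has degree at most $d$. By Nakayama's lemma, $1,T,\dots,T^{d-1}$ generate $A[T]/I$. Hence, $I$ contains a monic polynomial $P$ of degree $d$, and

$$
I=A[T]P+J,\qquad L=AP+J,\qquad TJ\subseteq L .
$$

Taking products of $A$-modules, we get $T\cdot LJ\subseteq LL=AP^2+LJ$. Thus, $A[T]P^2+LJ$ is an ideal. It contains $LL$, and therefore it contains $I^2$. Write $f=aP^2+b$ with $a\in A[T]$ and $b\in LJ$. Since $\deg_Tb<2d$, we have $a\in A$. So $f\in LL$, as claimed.

*Step 2: $|\boldsymbol m|^2\preceq\mu f$ for some $\mu\in\Sigma(A)$.*

As in the proof of Prop. 2.9, the set

$$
\mathfrak a=\{a\in A:\ a^2|\boldsymbol m|^2\preceq\mu f\text{ for some }\mu\in\Sigma(A)\}
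$$

is an ideal of $A$. If it contains an element $a\in1+\Sigma(A)$, then it contains $1$, because $1\preceq a^2$. By Thm. 2.3(b), it suffices to show that $\mathfrak a\not\subseteq\mathfrak p$ for each real prime $\mathfrak p$.

Take $H$ and $\boldsymbol p$ from Lem. 4.1, and let $e=\deg_TH$. The entries $p_i$ of $\boldsymbol p$ generate $I$ and have degree at most $e+d$ in $T$. Let $\boldsymbol\ell$ be the vector of their coefficients of $T^{e+d}$. Then $|\boldsymbol\ell|^2$ is the leading coefficient of $f$. So $\boldsymbol\ell\cdot\boldsymbol p$ has degree $e+d$ and constant leading coefficient.

For large $\nu$, the module $\sum_iA[T]_{\le2\nu}\,p_i$ contains the finitely generated module $I_{<e+d}$. Euclidean division by $\boldsymbol\ell\cdot\boldsymbol p$ then gives

$$
I_{\le e+d+2\nu}=\sum\nolimits_iA[T]_{\le2\nu}\,p_i .\tag{4}
$$

Choose a positive rational $\beta$ such that $T^2+\beta$ is coprime to $f$ in $\kappa(\mathfrak p)[T]$, and set $h=H\,(T^2+\beta)^\nu$. The polynomial $(T^2+\beta)^{2\nu}$ is a combination of the squares of $1,T,\dots,T^{2\nu}$ with strictly positive rational coefficients. Hence $h^2f=|\boldsymbol p'|^2$, where the entries of $\boldsymbol p'$ span the $A$-module (4).

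The entries of $h\boldsymbol m$ lie in this module, so $h\boldsymbol m=G\boldsymbol p'$ for a matrix $G$ over $A$. Let $\gamma=\sum G_{ij}^2\in\Sigma(A)$. Lagrange's identity gives $h^2|\boldsymbol m|^2\preceq\gamma|\boldsymbol p'|^2$. Therefore, $F=(1+\gamma)f-|\boldsymbol m|^2$ satisfies

$$
h^2F=|\boldsymbol p'|^2+\big(\gamma|\boldsymbol p'|^2-h^2|\boldsymbol m|^2\big)=|\boldsymbol p''|^2
$$

for a vector $\boldsymbol p''$ that extends $\boldsymbol p'$. The ideal generated by the entries of $\boldsymbol p''$ contains $f$, and $h$ is monic and coprime to $f$ in $\kappa(\mathfrak p)[T]$. Lem. 3.1, applied to $F$, gives $\Delta\in A\setminus\mathfrak p$ with $\Delta^2F\in\Sigma$. Thus $\Delta\in\mathfrak a$, which completes Step 2. ∎

### 4.2 Multipliers close to one

Next, we combine the two multipliers. We use a partition of unity with positive coefficients, a device borrowed from the compact local-global principle [Sch06].

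**Lemma 4.3.** *Let $\mu,N\in\Sigma(A)$ be such that $\mu$ and $1+N\mu$ are multipliers of $f$. For all $R,\varepsilon>0$, there is a multiplier $g\in\Sigma(A)$ of $f$ with $g>0$ on $\mathbb R^{n-1}$ and $\|g-1\|_R<\varepsilon$.*

*Proof.* The continuous function $w_0=N/(1+N\mu)$ satisfies $\mu w_0<1$. By Weierstrass approximation, there is $w\in A$ with $w>w_0$ and $\mu w<1$ on $[-R,R]^{n-1}$. The polynomials $a_1=(1+N\mu)w-N$ and $a_2=1-\mu w$ are positive on this cube, and

$$
a_1\mu+a_2(1+N\mu)=1 .
$$

By Thm. 2.4, we can approximate $a_i$ in $\|\cdot\|_R$ by $\sigma_i\in\Sigma(A)$. After adding a small constant, $\sigma_2>0$. Take $g=\sigma_1\mu+\sigma_2(1+N\mu)$. ∎

### 4.3 From multipliers to diffeomorphisms

A multiplier that does not involve $T$ can be absorbed by an affine change of $T$.

**Lemma 4.4.** *Let $g,\theta\in A$ and $f_0=f(\boldsymbol X',\theta)$. If $gf\in\Sigma$ and $gf_0\ne0$, then*

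$$
f(\boldsymbol X',\theta+gf_0Y)\in f_0\cdot\Sigma(A[Y]).
$$

*Proof.* Write $g\,f(\boldsymbol X',\theta+Z)=|\boldsymbol u_0+Z\boldsymbol u_1|^2$, where $\boldsymbol u_0$ has entries in $A$ and $\boldsymbol u_1$ has entries in $A[Z]$. Then $|\boldsymbol u_0|^2=gf_0$. Lagrange's identity for $\boldsymbol u_0$ and $\boldsymbol u_0+Z\boldsymbol u_1$ reads

$$
g^2f_0\,f(\boldsymbol X',\theta+Z)=(gf_0+Z\,\boldsymbol u_0\cdot\boldsymbol u_1)^2+Z^2\sigma,\qquad\sigma\in\Sigma(A[Z]).
$$

For $Z=gf_0Y$, the right-hand side is $g^2f_0^2$ times a sum of squares. We cancel $g^2f_0$. ∎

The example in the introduction is the case $g=1+X^2$, $\theta=0$, and $f_0=1$.

**Theorem 4.5.** *Let $f\in\mathbb K[\boldsymbol X]$ have no bad point. Then there are birational diffeomorphisms $\varphi_k$, converging to the identity locally uniformly on $\mathbb C^n$, such that $f\circ\varphi_k\in\Sigma$ for all $k$.*

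*Proof.* We use induction on $n$. The cases $n=0$ and $f=0$ are trivial. The statement is invariant under rational linear changes of coordinates and positive scaling of $f$. So we may assume that the hypotheses of Prop. 4.2 hold and that

$$
f=T^{2d}+\sum\nolimits_{j=1}^{2d}c_j(\boldsymbol X')\,T^{2d-j},\qquad\deg c_j\le j .
$$

Fix a finite $R$. It suffices to find birational diffeomorphisms $\varphi$ with $f\circ\varphi\in\Sigma$ that are arbitrarily close to the identity on $\mathbb D_R$.

Let $\vartheta=1+\eta|\boldsymbol X'|^2$, where $\eta>0$ is rational and so small that $\|\vartheta^{2d}-1\|_R<\frac14$. For a positive integer $\lambda$, put $\theta=\lambda\vartheta$ and $f_0=f(\boldsymbol X',\theta)$. Then

$$
\lambda^{-2d}f_0=\vartheta^{2d}\Big(1+\sum\nolimits_j\lambda^{-j}c_j/\vartheta^j\Big),
$$

and each $c_j/\vartheta^j$ is bounded on $\mathbb R^{n-1}$. We fix $\lambda$ so large that $f_0>0$ and $\|\lambda^{-2d}f_0-1\|_R<\frac14$.

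By Prop. 4.2 and Lem. 4.3, $f$ has a strictly positive multiplier $g\in A$ with $\|g-1\|_R<\frac14$. So $q_0=\lambda^{-2d}gf_0$ satisfies $q_0>0$ and $\|q_0-1\|_R<1$. The polynomials

$$
q_l=1-(1-q_0)^{2l+1}
$$

are divisible by $gf_0$, are strictly positive, and tend to $1$ in $\|\cdot\|_R$. Hence, the maps

$$
\psi_l(\boldsymbol X',T)=\big(\boldsymbol X',\ \theta+q_l\,(T-\theta)\big)
$$

are birational diffeomorphisms that converge to the identity uniformly on $\mathbb D_R$. Lem. 4.4, with $Y=(T-\theta)\,q_l/(gf_0)$, gives $f\circ\psi_l\in f_0\cdot\Sigma$.

Since $f_0>0$, it has no bad point by Prop. 2.9. By induction, there are birational diffeomorphisms $\varphi'_k$ in $n-1$ variables that converge to the identity and satisfy $f_0\circ\varphi'_k\in\Sigma$. Then $\varphi=\psi_l\circ(\varphi_k'\times\mathrm{id})$ satisfies $f\circ\varphi\in\Sigma$. Taking first $l$ and then $k$ large makes $\varphi$ as close to the identity on $\mathbb D_R$ as we wish. ∎

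**Corollary 4.6.** *The conclusion of Thm. 4.5 holds for a nonnegative $f\in\mathbb K[\boldsymbol X]$ in each of the following cases:*

1. *$f>0$;*
2. *$f$ has finitely many real zeros, all with positive definite Hessian;*
3. *$n=2$;*
4. *$n=3$, $\deg f\le4$, and $\mathbb K=\mathbb R$.*

*Proof.* There is no bad point, by Prop. 2.9 in the first two cases, by Thm. 2.7 in the third, and by [Ben21, Thm. 0.1] in the fourth. ∎

If we do not ask for closeness to the identity, then in few variables only the real bad points matter.

**Proposition 4.7.** *Let $n\le4$. There is a birational diffeomorphism $\varphi$ with $f\circ\varphi\in\Sigma$ if and only if $f$ has no real bad point.*

*Proof.* The condition is necessary, for every $n$, as we see by composing with $\varphi^{-1}$.

Conversely, let $f\neq 0$ have no real bad point. Choose nonzero $h_1,\dots,h_k$ with common zero set $\mathtt B(f)$ and $h_j^2f\in\Sigma$. By Thm. 2.7, the directions of the vectors $\operatorname{Im}\boldsymbol z$, for $\boldsymbol z\in\mathtt B(f)$, form a semialgebraic subset of $\mathbb{RP}^{n-1}$ of dimension at most $2n-6<n-1$. We choose rational coordinates in which the $T$-axis is not among these directions, and $f$ and the $h_j$ are $T$-general. Then no bad point has real $\boldsymbol X'$-coordinates.

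For $\boldsymbol a\in\mathbb R^{n-1}$, apply Lem. 4.1 and Lem. 3.1 to the real prime of polynomials vanishing at $\boldsymbol a$. They give $\Delta_{\boldsymbol a}\in A$ with $\Delta_{\boldsymbol a}(\boldsymbol a)\ne0$ and $\Delta_{\boldsymbol a}^2f\in\Sigma$. As $A$ is Noetherian, a finite sum $g$ of the $\Delta_{\boldsymbol a}^2$ is strictly positive. Choose $\theta$ with $f_0>0$ as in the proof of Thm. 4.5. We conclude by Lem. 4.4, followed by Thm. 4.5 for $f_0$. ∎

We do not know whether Prop. 4.7 holds for $n\ge5$.

## 5 Perturbations in the presence of bad points

By (1), a substitution whose complex image misses $\mathtt B(f)$ removes all bad points. We construct such substitutions near the identity.

### 5.1 Avoiding a set of codimension two

Let $W\subset\mathbb C^n$ be an algebraic set defined over $\mathbb K$, of codimension at least two. A substitution *avoids* $W$ if its complex image is disjoint from $W$. A *cylinder* is a pair $(\boldsymbol v,g)$, with $\boldsymbol0\ne\boldsymbol v\in\mathbb K^n$ and $g\in\mathbb K[\boldsymbol X]$, such that $\partial_{\boldsymbol v}g=0$ and $g|_W=0$. The first two lemmas follow Winkelmann's projection method [Win90].

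**Lemma 5.1.** *For every $\boldsymbol z\in\mathbb C^n\setminus W$, there are cylinders $(\boldsymbol v_i,g_i)$ such that $\boldsymbol v_1,\dots,\boldsymbol v_n$ is a basis and $g_i(\boldsymbol z)\ne0$ for all $i$.*

*Proof.* The projective closure of $W$ has dimension at most $n-2$. So, for generic $\boldsymbol v\in\mathbb K^n$, it misses the projective line through $\boldsymbol z$ with direction $\boldsymbol v$. The projection along $\boldsymbol v$ is then finite on $W$. Its image is closed, is defined over $\mathbb K$, and does not contain the image of $\boldsymbol z$. We pull back an equation of this image that is nonzero at the image of $\boldsymbol z$. ∎

**Lemma 5.2.** *Some birational substitution $\psi_0$ avoids $W$. If $\boldsymbol0\notin W$, we can require $\psi_0(\boldsymbol0)=\boldsymbol0$ and $D\psi_0(\boldsymbol0)=\mathrm{Id}$.*

*Proof.* After a translation, $\boldsymbol0\notin W$. We use induction on $n$; for $n=1$ the set $W$ is empty. By Lem. 5.1, there are linear coordinates $(\boldsymbol X',T)$ and $g\in\mathbb K[\boldsymbol X']$ with $g|_W=0$ and $g(\boldsymbol0)=1$. For a generic choice of the linear form $T$, the hyperplane $T=0$ contains no component of $W$. Then $W'=W\cap\{T=0\}$ has codimension at least two in that hyperplane.

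Let $\psi'$ be the map given by induction for $W'$, and set

$$
\psi_0(\boldsymbol X',T)=\big(\psi'(\boldsymbol X'),\ g(\psi'(\boldsymbol X'))\,T\big).
$$

This map is birational and tangent to the identity at $\boldsymbol0$. At a point of its image that lies in $W$, the polynomial $g$ vanishes, so the last coordinate is zero. Then $\psi'$ would meet $W'$, which is impossible. ∎

The next proof follows the Andersén–Lempert method [AL92]. The bracket identity (5) is due to Kaliman and Kutzschebauch [KK08].

**Proposition 5.3.** *If $W\cap\mathbb D_R=\emptyset$ and $r<R$, then the identity is a uniform limit on $\mathbb D_r$ of birational substitutions that avoid $W$.*

*Proof.* We may assume $W\ne\emptyset$, so $n\geq2$. Let $\mathcal S$ be the set of birational substitutions that map $\mathbb C^n\setminus W$ into itself. Let $\overline{\mathcal S}$ be its closure for locally uniform convergence on $\mathbb C^n$. Both sets are closed under composition.

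*Step 1: elementary flows.* Let $(\boldsymbol v,g)$ be a cylinder, and let $\ell$ be a linear form over $\mathbb K$ with $\ell(\boldsymbol v)=1$. The fields $g\,\partial_{\boldsymbol v}$ and $\ell g\,\partial_{\boldsymbol v}$ are complete, with flows

$$
\boldsymbol x\mapsto\boldsymbol x+tg(\boldsymbol x)\,\boldsymbol v\qquad\text{and}\qquad\boldsymbol x\mapsto\boldsymbol x+\big(e^{tg(\boldsymbol x)}-1\big)\ell(\boldsymbol x)\,\boldsymbol v .
$$

Replace $t\in\mathbb R$ by a nearby rational, and the exponential by a Taylor polynomial. The resulting substitutions are birational. They preserve $g$ and fix $\{g=0\}\supseteq W$ pointwise, so they lie in $\mathcal S$. Thus, both flows lie in $\overline{\mathcal S}$. Let $\mathfrak L$ be the real Lie algebra generated by all these fields.

*Step 2: the Euler field.* Let $(\boldsymbol v_1,g_1)$ and $(\boldsymbol v_2,g_2)$ be cylinders with independent directions. Choose $\ell$ with $\ell(\boldsymbol v_1)=1$ and $\ell(\boldsymbol v_2)=0$. For $a_i\in\mathbb K[\boldsymbol X]$ with $\partial_{\boldsymbol v_i}a_i=0$, put $\xi_i=a_ig_i\partial_{\boldsymbol v_i}$. The four fields $\xi_1,\xi_2,\ell\xi_1,\ell\xi_2$ are among the generators of $\mathfrak L$, and

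$$
[\xi_1,\ell\xi_2]-[\ell\xi_1,\xi_2]=a_1a_2\,g_1g_2\,\partial_{\boldsymbol v_2}.\tag{5}
$$

The products $a_1a_2$ span $\mathbb K[\boldsymbol X]$. So $\mathfrak L$ contains $\mathbb R[\boldsymbol X]\,g_1g_2\partial_{\boldsymbol v_2}$.

By Lem. 5.1 and Noetherianity, finitely many fields $\zeta_j$ of the form $g_1g_2\partial_{\boldsymbol v_2}$ span $\mathbb C^n$ at every point outside $W$. By Cartan's Theorem B, the Euler field $\mathcal E=\sum X_i\partial_i$ equals $\sum b_j\zeta_j$ on $\mathbb D_R$, with $b_j$ holomorphic. Averaging with complex conjugation, we may assume that the $b_j$ have real Taylor coefficients. Truncating their series shows that $\mathcal E$ is a locally uniform limit on $\mathbb D_R$ of elements of $\mathfrak L$.

*Step 3: contraction and expansion.* Fix $r<r'<R$ and $0<\varepsilon<r'-r$. Take $\psi_0$ from Lem. 5.2, tangent to the identity at $\boldsymbol0$. For a small rational $\delta\in(0,1)$, the map $\boldsymbol x\mapsto\psi_0(\delta\boldsymbol x)/\delta$ is within $\varepsilon$ of the identity on $\mathbb D_r$. In particular, $\psi_0(\delta\,\mathbb D_r)\subseteq\mathbb D_{\delta r'}$.

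The flow of $\mathcal E$ at time $\log(1/\delta)$ is $\boldsymbol y\mapsto\boldsymbol y/\delta$. Up to that time, the trajectories starting in $\overline{\mathbb D}_{\delta r'}$ stay in $\overline{\mathbb D}_{r'}\subset\mathbb D_R$. By Step 2 and the continuous dependence of flows on the field, this map is uniformly approximated on $\overline{\mathbb D}_{\delta r'}$ by flows of elements of $\mathfrak L$. By Thm. 2.5 and Step 1, some $\alpha\in\mathcal S$ is within $\varepsilon$ of it there.

The substitution $\boldsymbol x\mapsto\alpha(\psi_0(\delta\boldsymbol x))$ is birational, avoids $W$, and is within $2\varepsilon$ of the identity on $\mathbb D_r$. ∎

### 5.2 The local-global principle

**Theorem 5.4.** *Let $f\in\mathbb K[\boldsymbol X]$ and $0<R\le\infty$. The following are equivalent.*

1. *$\mathtt B(f)\cap\mathbb D_R=\emptyset$.*
2. *There are birational substitutions $\varphi_k$, converging to the identity locally uniformly on $\mathbb D_R$, such that $f\circ\varphi_k\in\Sigma$ for all $k$.*

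*Proof.* Assume the first condition. Then $f\ge0$, and by Thm. 2.7 we may apply Prop. 5.3 to $W=\mathtt B(f)$. Given $r<R$ and $\varepsilon>0$, we get a birational $\psi$ that avoids $\mathtt B(f)$ and is within $\varepsilon$ of the identity on $\mathbb D_r$. By (1), $f\circ\psi$ has no bad point. Thm. 4.5 gives birational diffeomorphisms $\chi_k\to\mathrm{id}$ with $f\circ\psi\circ\chi_k\in\Sigma$. For large $k$, the map $\psi\circ\chi_k$ is within $2\varepsilon$ of the identity on $\mathbb D_r$. We let $r\to R$ and $\varepsilon\to0$.

Conversely, assume the second condition, and let $\boldsymbol z\in\mathbb D_R$. Near $\boldsymbol z$, the $\varphi_k$ converge to the identity together with their derivatives. So, for large $k$, the map $\varphi_k$ has a holomorphic inverse branch on a neighborhood of $\boldsymbol z$. This branch agrees with the rational inverse $\varphi_k^{-1}$ on a dense open subset.

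Write a coordinate of $\varphi_k^{-1}$ as $a/b$ in lowest terms. If $b(\boldsymbol z)=0$, then arbitrarily close to $\boldsymbol z$ there are points with $b=0$ and $a\ne0$. This makes $a/b$ unbounded near $\boldsymbol z$, a contradiction. Hence, no denominator of $\varphi_k^{-1}$ vanishes at $\boldsymbol z$. Composing an SOS decomposition of $f\circ\varphi_k$ with $\varphi_k^{-1}$ shows that $\boldsymbol z\notin\mathtt B(f)$. ∎

Thus, the largest possible radius of convergence is the $\|\cdot\|_\infty$-distance from the origin to $\mathtt B(f)$. By Prop. 2.9, it is positive for every nonnegative $f$ with $f(\boldsymbol0)>0$, which is the normalization used in [BKTZ25].

**Example 5.5.** Over $\mathbb R$, the nonnegative polynomial

$$
X^{10}+X^2Y^6+(Z^2+1)^3-3X^4Y^2(Z^2+1)
$$

has exactly two bad points, $(0,0,\pm i)$ [Ben21, Thm. 3.6]. By Prop. 4.7, a birational diffeomorphism of $\mathbb R^3$ makes it SOS. By Thm. 5.4, birational substitutions that make it SOS can converge to the identity on $\mathbb D_1$, but on no larger polydisc $\mathbb D_R$.

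### 5.3 Comparison with Lasserre's perturbations

Let $f$ have no bad point, and take $\varphi_k$ from Thm. 4.5. The sums of squares $f\circ\varphi_k$ converge to $f$ in every norm $\|\cdot\|_R$, and in particular in the $\ell_1$-norm of [Las06]. Each of them has the same range and the same real critical values as $f$. So any one term of the sequence certifies $f\ge0$, without a bound on the size of the perturbation. Additive perturbations also apply to polynomials with bad points, but they give up this property.

The theorem also covers infima that are not attained, which gradient ideals do not detect. If $f\in\mathbb R[\boldsymbol X]$ has such a finite infimum $f^*$, then $f-f^*>0$. By Cor. 4.6, $f\circ\varphi-f^*$ is SOS for birational diffeomorphisms $\varphi$ arbitrarily close to the identity. In these coordinates, the basic SOS lower bound equals the infimum.

## 6 Surjective substitutions

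A birational substitution may miss some real points, including zeros of $f$. With more variables, we can reach all of them. The first lemma is a real version of a known construction of surjections from affine spaces; compare [Arz23].

**Lemma 6.1.** *For $W$ as in Sec. 5.1, there is a substitution $\rho:\mathbb C^m\to\mathbb C^n$ that avoids $W$ and satisfies $\rho(\mathbb R^m)=\mathbb R^n\setminus W$.*

*Proof.* By Lem. 5.1 and Noetherianity, there are cylinders $(\boldsymbol v_j,g_j)$, $1\le j\le k$, such that the vectors $g_j(\boldsymbol x)\boldsymbol v_j$ span $\mathbb C^n$ for each $\boldsymbol x\notin W$. The automorphisms $\tau_j^t(\boldsymbol x)=\boldsymbol x+tg_j(\boldsymbol x)\boldsymbol v_j$ fix $W$ pointwise. So, with $\psi_0$ from Lem. 5.2, the substitution

$$
\rho(\boldsymbol y,\boldsymbol t)=\tau_k^{t_k}\circ\dots\circ\tau_1^{t_1}\circ\psi_0(\boldsymbol y)
$$

avoids $W$. For $\boldsymbol x\in\mathbb R^n\setminus W$, the real map $\boldsymbol t\mapsto\tau_1^{-t_1}\circ\dots\circ\tau_k^{-t_k}(\boldsymbol x)$ is a submersion at $\boldsymbol0$. Its image therefore meets the dense set $\psi_0(\mathbb R^n)$, which means that $\boldsymbol x$ is a real value of $\rho$. ∎

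Now fix an identity $h^2f=|\boldsymbol p|^2$ with $h\ne0$ and $\boldsymbol p\in\mathbb K[\boldsymbol X]^s$. The next lemma approaches a given real variety in such a way that $\boldsymbol p/h$ has no pole. The Zariski topology is taken over $\mathbb K$.

**Lemma 6.2.** *Let $V\subseteq\mathbb C^n$ be irreducible over $\mathbb K$, with Zariski dense real points. There are variables $\boldsymbol U$, an irreducible $\delta\in\mathbb K[\boldsymbol U]$, a polynomial $\gamma\notin\langle\delta\rangle$, an integer $\nu\ge0$, and $\Phi\in\Lambda^n$, where $\Lambda=\mathbb K[\boldsymbol U,1/\gamma]$, such that:*

(a) *$h(\Phi)\in\delta^\nu\Lambda^\times$ and $\boldsymbol p(\Phi)\in\delta^\nu\Lambda^s$;*

(b) *every real point of $V$ outside a proper closed subset is $\Phi(\boldsymbol u)$ for a real $\boldsymbol u$ with $\delta(\boldsymbol u)=0$ and $\gamma(\boldsymbol u)\ne0$.*

*Proof.* The field $F=\mathbb K(V)$ is formally real, and $V$ is birational over $\mathbb K$ to an irreducible hypersurface $\{\delta=0\}$. The discrete valuation ring $\mathcal O=\mathbb K[\boldsymbol U]_{\langle\delta\rangle}$ has residue field $F$. By Cohen's theorem, its completion is the $\mathbb K$-algebra $F[[\delta]]$.

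Let $\boldsymbol\eta\in F^n$ be the generic point of $V$. Choose $\boldsymbol v\in\mathbb K^n$ at which the leading form of $h$ is nonzero. Then $h(\boldsymbol\eta+\delta\boldsymbol v)\ne0$, and we let $\nu$ be its order in $\delta$. Since $F$ is formally real, the identity $h^2f=|\boldsymbol p|^2$ forces every entry of $\boldsymbol p(\boldsymbol\eta+\delta\boldsymbol v)$ to have order at least $\nu$.

Choose $\Phi\in\mathcal O^n$ congruent to $\boldsymbol\eta+\delta\boldsymbol v$ modulo $\delta^{\nu+1}$. Then (a) holds over $\mathcal O$, and hence over $\Lambda$ for a suitable $\gamma$. Modulo $\delta$, the map $\Phi$ is the birational map from the hypersurface to $V$. This gives (b). ∎

**Theorem 6.3.** *A polynomial $f\in\mathbb K[\boldsymbol X]$ is nonnegative if and only if there are $m$ and a substitution $\varphi$ with $\varphi(\mathbb R^m)=\mathbb R^n$ and $f\circ\varphi\in\Sigma$.*

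*Proof.* Such a substitution clearly implies $f\geq0$. Conversely, let $f\ge0$, and take $h,\boldsymbol p$ from Thm. 2.2. We apply Lem. 6.2 to $V=\mathbb C^n$, then to the components of the Zariski closure of the real points not yet covered, and so on. The dimension drops at each stage. We obtain finitely many data $(\delta_i,\gamma_i,\nu_i,\Phi_i)$ whose images in (b) cover $\mathbb R^n$.

Use disjoint blocks of variables for different $i$. In the product of the corresponding affine spaces, the set

$$
W=\bigcup\nolimits_i\{\delta_i=\gamma_i=0\}\ \cup\ \bigcup\nolimits_{i\ne j}\{\delta_i=\delta_j=0\}
$$

has codimension at least two. Take $\rho$ from Lem. 6.1 for this set, and denote composition with $\rho$ by a tilde. By the Nullstellensatz, the nonzero polynomials $\tilde\delta_i$ are pairwise comaximal, and $\tilde\gamma_i$ is invertible modulo $\tilde\delta_i$. The Chinese remainder theorem gives a substitution $\Psi$ with

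$$
\Psi\equiv\tilde\Phi_i\pmod{\tilde\delta_i^{\,\nu_i+1}}\qquad\text{for all }i .
$$

By Lem. 6.2(a), $h(\Psi)=\tilde\delta_i^{\,\nu_i}h_i$ and $\boldsymbol p(\Psi)=\tilde\delta_i^{\,\nu_i}\boldsymbol p_i$, where $h_i$ and $\boldsymbol p_i$ are polynomial and $h_i$ is invertible modulo $\tilde\delta_i$. Cancelling gives $h_i^2\,(f\circ\Psi)=|\boldsymbol p_i|^2$. So $f\circ\Psi$ has no bad point on $\{\tilde\delta_i=0\}$.

Let $\boldsymbol x\in\mathbb R^n$. For some $i$, we have $\boldsymbol x=\Phi_i(\boldsymbol u_i)$ with $\boldsymbol u_i$ real, $\delta_i(\boldsymbol u_i)=0$, and $\gamma_i(\boldsymbol u_i)\ne0$. Choose the other real blocks $\boldsymbol u_j$ with $\delta_j(\boldsymbol u_j)\ne0$. The resulting point is outside $W$, so it equals $\rho(\boldsymbol y)$ for a real $\boldsymbol y$. Then $\Psi(\boldsymbol y)=\boldsymbol x$ and $\boldsymbol y\notin\mathtt B(f\circ\Psi)$.

Finally, apply Lem. 6.1 to $\mathtt B(f\circ\Psi)$, which is allowed by Thm. 2.7, and call the resulting map $\rho'$. By the previous paragraph, $\Psi\circ\rho'$ is surjective on real points. By (1), $f\circ\Psi\circ\rho'$ has no bad point. Composing with a birational diffeomorphism from Thm. 4.5 gives $\varphi$. ∎

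We leave open whether one can always take $m=n$ in Thm. 6.3, or even take $\varphi$ to be a homeomorphism of $\mathbb R^n$.
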